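# Metric Distortion with Elicited Pairwise Comparisons: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ebadian, Halpern, and Micha showed that, with $m$ candidates and $t$ pairwise comparisons per voter, one pass over the voters suffices for metric distortion $O(m/t)$, and that this order is optimal. Their analysis constructs many disjoint paths of voters between candidates. We give a shorter proof, for the same algorithm under the same hypotheses, that follows a single number: the distance from the optimum to the nearest surviving candidate. The proof is self-contained and uses no paths, matchings, or elimination trees.

## 1 Introduction

Consider a platform that must select one of thousands of proposals. Each visitor is willing to compare a few pairs of proposals and may never come back. Ebadian *et al.* [2024] determined how well such a platform can do when preferences come from an unknown metric. With $m$ candidates and $t<m$ comparisons per voter, the best achievable approximation to the optimal social cost is $\Theta(m/t)$, and it can be achieved without revisiting anyone.

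Their algorithm is easy to describe. It holds a sequence of small elections, each with fresh voters, and discards the losers. The difficulty in the analysis is that the optimal candidate may be discarded early, then the candidate who beat it, and so on. Losing a constant factor in each election would give a bound exponential in $m/t$. The original proof avoids this by tracing disjoint chains of individual preferences through the whole execution. This leads to the question we address:

*Can the guarantee be proved one election at a time, with no record of who eliminated whom?*

### 1.1 Our approach and results

We measure each candidate by its distance to a fixed optimal candidate, whether or not the latter is still in the running. Our potential is the smallest such distance among the survivors. One election raises it by at most four times the average distance of that election's voters to the optimum. Since no voter takes part twice, adding up the increases proves the main theorem of Ebadian *et al.* [2024], their Theorem 2 (Section 3.2). Table 1 compares the two proofs.

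| Step | Ebadian *et al.* [2024] | This paper |
|---|---|---|
| From preferences to distances | Define voter paths, and bound cost ratios through families of disjoint paths | One inequality for one comparison |
| One election | Match vetoers to nominators, and build disjoint paths in three cases | Bound one sum from both sides |
| All elections | Build the elimination tree, then match and concatenate path families along a branch | Add up the increases of the potential |

Table 1: The two proofs of the $O(m/t)$ bound.

For completeness, we include the matching lower bound, with its case distinction removed (Section 3.1). The potential also proves their Theorem 6, the only other result in their paper that uses voter paths (Section 4).

### 1.2 Related Work

The model and all three algorithms below are due to Ebadian *et al.* [2024], whose voter paths adapt the preference chains of Kempe [2020]. We know of no other proof of their main theorem. Our two uses of the triangle inequality, (1) and (2), also occur inside the proof of their Lemma 1. Our contribution is to remove the combinatorial construction around these inequalities. The explicit bound improves from $8R+1$ to $6R+1$, where $R=\lceil (m-1)/t\rceil$, but this comes only from more careful rounding.

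The small elections use a variant of Plurality Veto [Kizilkaya and Kempe, 2022]. See Peters [2023] for the connection between that rule and voting with veto tokens. Describing candidates by their distances to the optimum is the idea behind the biased metrics of Charikar and Ramakrishnan [2022]. Charikar *et al.* [2024] use these to analyze a single Plurality Veto election. More recently, Chen *et al.* [2026] compose Plurality Veto elections with an additive loss per level. They compare an election's winner with a candidate absent from it, a step that they note also appears in Kizilkaya *et al.* [2026]. Their protocol revisits voters, and its analysis uses perfect matchings.

Finally, tracking the best survivor is a familiar technique for finding a maximum with unreliable comparisons [Ajtai *et al.*, 2016; Falahatgar *et al.*, 2017]. We borrow it by viewing each voter as an imprecise comparator, whose imprecision is twice her distance to the optimum. None of the results cited here is needed in our proofs.

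## 2 Model

**Metric Voting.** There are voters $V=\{1,\dots,n\}$, a set $C$ of $m\ge2$ candidates, and a pseudometric $d$ on $V\cup C$. Voter $i$ has a strict ranking $\succ_i$ of $C$, and $a\succeq_i b$ means that $a\succ_i b$ or $a=b$. Rankings respect distances, so $a\succeq_i b$ implies $d(i,a)\le d(i,b)$. Let $\mathrm{cost}(c)=\sum_{i\in V}d(i,c)$ and $\mathrm{opt}=\min_{c\in C}\mathrm{cost}(c)$.

**Algorithms with Pairwise Comparison Queries.** Algorithms are deterministic and initially know only $V$ and $C$. A query reveals which of two candidates a chosen voter ranks higher. A *$t$-query* algorithm puts at most $t$ queries to each voter and then outputs a candidate.

**Distortion.** The distortion of an algorithm is the least $\alpha\in[1,\infty]$ such that its output $a$ satisfies $\mathrm{cost}(a)\le\alpha\cdot\mathrm{opt}$ on every instance with $m$ candidates. It is infinite if no finite $\alpha$ works.

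### 2.1 Algorithm Restrictions

An algorithm is *single-pass* if it queries the voters in the order of their indices and never returns to an earlier one. It is *intra-agent nonadaptive* if the queries put to a voter do not depend on her own answers.

## 3 $t$-Query Algorithms

### 3.1 Lower Bound

The following is the argument of Ebadian *et al.* [2024, Theorem 1] with two small changes. We count defeats instead of appearances in queries, and we average only over candidates that are not returned. One metric then suffices.

**Theorem 1.** *Every $t$-query algorithm has distortion at least $2(m-1)/t-1$.*

*Proof.* Run the algorithm on any instance, and let $a$ be its output. At most $nt$ queries are made, so some candidate $b\ne a$ loses at most $nt/(m-1)$ of them. Let $S$ be the set of voters who reported a defeat of $b$. Move $b$ to the top of every ranking outside $S$. No answer changes, so the output is still $a$.

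On the real line, place $b$ and $V\setminus S$ at $0$, place $S$ at $1$, and place all other candidates at $2$. The new rankings respect these distances. We have $\mathrm{cost}(b)=|S|$ and $\mathrm{cost}(a)=2n-|S|$, and the claim follows from $|S|\le nt/(m-1)$. ∎

### 3.2 A Matching Upper Bound

We now turn to the main theorem. Algorithms 1 and 2 below are those of Ebadian *et al.* [2024], with scores represented by tokens.

**Theorem 2.** *Let $1\le t\le m-1$ and $n\ge m/t$, and put $R=\lceil (m-1)/t\rceil$. Then Algorithm 2 is single-pass and $t$-query, and its distortion is at most $6R+1=O(m/t)$.*

Fix an instance and an optimal candidate $o$. Write $\|z\|=d(z,o)$ for a voter or candidate $z$. For a set $U$ of voters, write $\|U\|=\sum_{i\in U}\|i\|$, so that $\|V\|=\mathrm{opt}$. The triangle inequality gives

$$a\succeq_i b\quad\Longrightarrow\quad \|a\|\le\|i\|+d(i,a)\le\|i\|+d(i,b)\le\|b\|+2\|i\|. \tag{1}$$

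#### Warm-up Case: One Election

**Algorithm Description.** Half of the voters nominate, and the other half veto all but one of the nominations.

> **Algorithm 1** (on nonempty sets $B\subseteq C$ and $U\subseteq V$)
>
> 1. Let $k=\lceil |U|/2\rceil$, and start with an empty pile.
> 2. Each of the first $k$ voters of $U$, the *nominators* $U^+$, adds a token labeled with her favorite candidate in $B$.
> 3. In turn, each of the next $k-1$ voters, the *vetoers* $U^-$, removes one token bearing her least favorite of the labels still in the pile.
> 4. Return the label of the remaining token.

Each voter finds the best or worst of at most $|B|$ candidates, which takes at most $|B|-1$ queries.

**Distortion Analysis.** The next lemma does not require $o\in B$, and its loss is additive. These two features let us apply it repeatedly.

**Lemma 1.** *If Algorithm 1 returns $w$, then $\|w\|\le\|c\|+\frac2k\|U\|$ for every $c\in B$.*

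*Proof.* Give a token labeled $b$ the weight $\|b\|$, and let $W$ be the total weight of the $k$ tokens. By (1), the token added by nominator $i$ weighs at most $\|c\|+2\|i\|$. The label $w$ is in the pile at every veto, so, again by (1), the token removed by vetoer $i$ weighs at least $\|w\|-2\|i\|$. The remaining token weighs $\|w\|$. Hence

$$k\|w\|-2\|U^-\|\;\le\;W\;\le\;k\|c\|+2\|U^+\|.$$

The lemma follows because $U^+$ and $U^-$ are disjoint subsets of $U$. ∎

#### General Case: A Sequence of Elections

**Algorithm Description.** The candidates are processed in batches small enough for the query budget.

> **Algorithm 2**
>
> 1. Initially, all candidates are *active*.
> 2. For each round $r=1,\dots,R$:
>    - Let $C_r$ be any $t+1$ active candidates, or all of them if fewer remain.
>    - Let $V_r$ be the next $\lfloor n/R\rfloor$ voters.
>    - Run Algorithm 1 on $C_r$ and $V_r$, and deactivate all of $C_r$ except the winner.
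> 3. Return the remaining active candidate $a$.

Since $n$ is an integer and $n\ge m/t$, we have $n\ge R$, so each $V_r$ is nonempty. Every round deactivates $t$ candidates or leaves just one active. As $Rt\ge m-1$, exactly one remains at the end. Voters are consulted in order, and each answers at most $|C_r|-1\le t$ queries. Thus the algorithm is single-pass and $t$-query.

**Distortion Analysis.**

*Proof of Theorem 2.* All rounds use the same value $k=\lceil\lfloor n/R\rfloor/2\rceil\ge1$. Consider the potential

$$\Phi=\min\{\|c\| : c\text{ is active}\}.$$

It starts at $\|o\|=0$ and ends at $\|a\|$. Round $r$ raises it by at most $\frac2k\|V_r\|$. Indeed, a candidate $c$ attaining the minimum either stays active or belongs to $C_r$, in which case Lemma 1 bounds the round's winner by $\|c\|+\frac2k\|V_r\|$.

The sets $V_r$ are disjoint, so summing over the rounds gives $\|a\|\le\frac2k\,\mathrm{opt}$. Therefore

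$$\mathrm{cost}(a)\le\sum_{i\in V}\bigl(\|i\|+\|a\|\bigr)\le\Bigl(1+\frac{2n}{k}\Bigr)\mathrm{opt}. \tag{2}$$

Finally, $n/R<\lfloor n/R\rfloor+1\le2k+1\le3k$, so $2n/k\le6R$. ∎

## 4 Algorithms with Adaptivity Constraints

The same potential handles the knockout algorithm that Ebadian *et al.* [2024, Theorem 6] use when a voter's queries must be chosen before she answers any of them.

**Theorem 3.** *Let $1\le t\le m-1$, put $R=\lfloor m/t\rfloor+\lceil\log_2t\rceil$, and suppose $n\ge R$. Then Algorithm 3 is single-pass, intra-agent nonadaptive, and $t$-query, and its distortion is at most $6R+1=O(m/t+\log m)$.*

**Algorithm Description.**

> **Algorithm 3**
>
> 1. Initially, all candidates are active.
> 2. For each round $r=1,\dots,R$:
>    - Form as many disjoint pairs of active candidates as possible, up to $t$ pairs.
>    - Ask the next $\lfloor n/R\rfloor$ voters, $V_r$, about all these pairs.
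>    - Deactivate the majority loser of each pair, breaking ties arbitrarily.
> 3. Return the remaining active candidate.

The three restrictions hold by construction. After $\lfloor m/t\rfloor-1$ rounds, fewer than $2t$ candidates are active. Each of the other $\lceil\log_2t\rceil+1$ rounds halves their number, rounding up, so one remains.

**Distortion Analysis.**

*Proof of Theorem 3.* Let $k=\lceil\lfloor n/R\rfloor/2\rceil$. If $c$ loses to $w$ in round $r$, then $w$ survives the round, and at least $k$ voters of $V_r$ prefer $w$ to $c$. Averaging (1) over $k$ of them gives $\|w\|\le\|c\|+\frac2k\|V_r\|$. So round $r$ raises $\Phi$ by at most $\frac2k\|V_r\|$, and the rest of the proof of Theorem 2 applies unchanged. ∎

## 5 Discussion

The optimal $O(m/t)$ guarantee follows from a property of a single round: some survivor is nearly as close to the optimum as any discarded candidate, and the difference can be charged to that round's voters. Any other rule satisfying the inequality of Lemma 1 can replace Algorithm 1 with no change to the distortion analysis.

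The leading constant remains undetermined by these arguments. For fixed $m$ and $t$, the bound (2) for Algorithm 2 tends to $4\lceil(m-1)/t\rceil+1$ as $n$ grows, whereas Theorem 1 gives $2(m-1)/t-1$. It would be interesting to close this gap, even for $t=1$.
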